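# Label Cut and Label Path Are Hard to Approximate within $m^{1/3-\epsilon}$ unless $\mathbf{NP}\subseteq\mathbf{ZPTIME}(n^{O(\log n)})$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Label Cut* problem every edge of a graph carries one of $q$ labels, and one seeks the fewest labels whose edges separate a source $s$ from a sink $t$. Zhang, Tang, Zhao, Cai and Li gave an $O(\sqrt m)$-approximation, where $m$ is the number of edges. They proved **NP**-hardness within a subpolynomial factor and asked for a polynomial one. We prove the following for every constant $\epsilon>0$. Firstly, Label Cut has no polynomial time $m^{1/3-\epsilon}$-approximation unless $\mathbf{NP}\subseteq\mathbf{ZPTIME}(n^{O(\log n)})$. Secondly, it has neither an $m^{1/5-\epsilon}$-approximation nor a $q^{1-\epsilon}$-approximation unless $\mathbf{NP}\subseteq\mathbf{DTIME}(n^{O(\log n)})$. Thirdly, the same statements hold for the Label Path problem. All bounds hold for unit weights and simple series-parallel graphs. The reduction starts from 3SAT and does not use the PCP theorem.

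## 1 Introduction

The edges of a network often fail, or can be disabled, only in groups. In the attack graphs of Jha, Sheyner and Wing [12], for example, one countermeasure removes every transition that relies on a given attack. The cost of a cut is then the number of groups that it meets. This leads to the Minimum Label $s$-$t$ Cut problem (Label Cut, for short). Measuring paths in the same way gives the Minimum Label $s$-$t$ Path problem (Label Path, for short).

Formally, both problems take a directed or undirected graph $G=(V,E)$, two vertices $s,t\in V$, a label set $L$, and a label $l(e)\in L$ for each edge $e$. Label Cut asks for a smallest $S\subseteq L$ such that every $s$-$t$ path has an edge with label in $S$. Label Path asks for an $s$-$t$ path with the fewest distinct labels. Lower bounds for these problems also apply when labels have weights. We write $m=|E|$ and $q=|L|$, and denote the input length by $n$ and the optimum by $\mathrm{OPT}$.

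### 1.1 Related Works

Zhang, Tang, Zhao, Cai and Li [20] approximate Label Cut within $O(\sqrt m)$. They also show that both problems are **NP**-hard to approximate within $2^{\log^{1-1/\log\log^c n}n}$ for every $c<1/2$, and they leave $n^\epsilon$-hardness open. For unit weights, Tang and Zhang [16] obtained the ratios $O((m/\mathrm{OPT})^{1/2})$ and $O(|V|^{2/3}/\mathrm{OPT}^{1/3})$ for Label Cut. Zhang [18] obtained $O(|V|^{2/3})$ with weights. Zhang and Tang [19] proved an integrality gap of $\Omega(m^{1/3-\epsilon})$ for a natural linear relaxation. For Label Path, Hassin, Monnot and Segev [10] gave an $O(\sqrt{|V|})$-approximation.

Both problems contain the Minimum Monotone Satisfying Assignment problem (MMSA, for short) [1] for *formulas*. Dinur and Safra [5] proved $2^{\log^{1-o(1)}n}$-hardness for MMSA at depth three. The PCP of Dinur, Harsha and Kindler [4] raises this factor to $n^{1/(\log\log n)^{O(1)}}$ (see Hirahara [11]). Marx [14] created gaps for parameterized MMSA by hashing. Guruswami, Lin, Ren and Zheng [7] recently showed that his reduction excludes $n^{o(1)}$ factors at depth four unless $\mathbf{W[2]}=\mathbf{FPT}$. All these factors are subpolynomial.

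Polynomial factors are known under average-case conjectures. Chlamtáč, Makarychev and Vakilian [3] derive the exponent $1/4-\epsilon$, in the number of sets, for Red-Blue Set Cover (depth-three MMSA) from the Hypergraph Dense-vs-Random conjecture. Under a related conjecture, Charikar, Naamad and Wirth [2] obtain the exponent $1/3-\epsilon$ for monotone *circuits*. Their result does not transfer directly to our problems, since a circuit may be far smaller than an equivalent formula.

### 1.2 Our Results

Firstly, we show that Label Cut cannot be approximated within $m^{1/3-\epsilon}$ in polynomial time unless $\mathbf{NP}\subseteq\mathbf{ZPTIME}(n^{O(\log n)})$ (Theorem 3.1). Under this worst-case assumption, the best exponent of $m$ in an approximation ratio therefore lies between $1/3$ and $1/2$.

Secondly, a deterministic version of the reduction excludes the ratios $m^{1/5-\epsilon}$ and $q^{1-\epsilon}$ unless $\mathbf{NP}\subseteq\mathbf{DTIME}(n^{O(\log n)})$ (Theorem 3.2). The exponent of $q$ is optimal, because a $q$-approximation is trivial. Both theorems carry over to Label Path (Theorem 4.1).

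Our assumptions are stronger than $\mathbf P\ne\mathbf{NP}$. Thus we answer the question of [20] for reductions running in time $n^{O(\log n)}$, and we do not prove **NP**-hardness of these factors.

The instance encodes a game in which a prover answers linear questions about an alleged satisfying assignment. Some questions, the *probes*, come from a small family, and a label is a sequence of probes with their answers. An honest prover needs few labels. Against a set $S$ of fewer than $K$ labels, the verifier collects answers that are rare in $S$ until they form a label outside $S$. He forces such answers by asking for *hashes* of blocks of the assignment. The main point is that the total length of all hashes, over all block sizes together, is only about $\log K$. The instance then has size about $K^3$: one factor $K$ for the probes, one for the hashes, and one for independent copies of the game.

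Several ingredients are borrowed. The probes are the folded Reed–Solomon codes of Guruswami and Rudra [8], analyzed as by Guruswami, Umans and Vadhan [9]. Isolation by random linear maps goes back to Valiant and Vazirani [17], and the use of hashing to create a gap in a monotone formula to Marx [14]. Hashing along a binary tree recalls Merkle [15], and locating a disagreement by bisection is familiar from refereed games [6]. We also use multiplicative weights [13], and random sampling of tests in the manner of Zuckerman [21].

## 2 A Game for 3SAT

Fix an integer $r\ge 20$. Hidden constants may depend on $r$. Let $\varphi$ be a 3CNF formula without repeated clauses in the variables $a=(a_0,\dots,a_{N-1})$. After adding unused variables, we may assume that $N=2^d$ and that $N$ is sufficiently large in terms of $r$. Logarithms are binary unless a base is given. Put
$$Q=N^{2r},\qquad \beta=r^32^r,\qquad p=dr\beta,\qquad K=Q^{(r-2)p},\qquad M^*=(r+14)p/\beta .$$

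A *block* is a dyadic subinterval of $\{0,\dots,N-1\}$. The $2N-1$ blocks form a binary tree whose *root* is the whole set. We identify $\mathbb F_2^I$ with the strings in $\mathbb F_2^N$ that vanish outside the block $I$. For a string $x$ or a linear form $f$, we write $x|_I$ or $f|_I$ for the result of setting all coordinates or coefficients outside $I$ to zero. An equation $f(a)=c$ is *on* $I$ if $f=f|_I$.

Let $\mathbb F$ be the field with $Q$ elements, and let $\gamma$ generate its multiplicative group. For $x\in\mathbb F_2^N$ and $y\in\mathbb F$ define
$$g_x(Y)=\sum_i x_iY^i,\qquad P_y(x)=\big(g_x(y),g_x(\gamma y),\dots,g_x(\gamma^{r-1}y)\big)\in\mathbb F^r .$$
After a basis of $\mathbb F$ over $\mathbb F_2$ is fixed, $P_y$ consists of $r\log Q$ linear forms over $\mathbb F_2$. The next lemma is the list recovery argument of [8, 9] with our parameters. Its proof is given in the Appendix.

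**Lemma 2.1** *For each $y\in\mathbb F$ let $T_y\subseteq\mathbb F^r$ have size at most $Q^{r-2}$. Then at most $Q^r$ strings $x\in\mathbb F_2^N$ satisfy $P_y(x)\in T_y$ for all $y$.*

An *entry* is a triple $(I,y,c)$, where $I$ is a block, $y\in\mathbb F$ and $c\in\mathbb F^r$. The label set $L$ consists of all sequences of $p$ entries. Thus
$$K\le |L|\le Q^{(r+2)p}. \tag{1}$$

For a positive integer $\sigma\le4\beta$ define the *budget*
$$W=(r+4)p+M^*\big(\sigma+1+2^r(r+4)\big). \tag{2}$$
Note that $W=O(d)$ and $Q^W=N^{O(\log N)}$. A *hash table of size $\sigma$* is a sequence $\mathcal H=(\mathcal H_1,\dots,\mathcal H_W)$ of families of linear maps $\mathbb F_2^N\to\mathbb F_2^B$, for some $B$, such that $|\mathcal H_j|\,2^B\le Q^\sigma$ for all $j$.

Given $\mathcal H$ and a set $S\subseteq L$, a verifier and a prover play the following game of perfect information. The game maintains a sequence $\pi$ of entries, initially empty. In each round the verifier makes one of four moves, and the total price of his moves may not exceed $W$.

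- **Hash** (price $\sigma+1$). If this is the $j$th hash of the play, he names a block $I$ and a map $H\in\mathcal H_j$. The prover announces a value for $H(a|_I)$.
- **Probe** (price $r+2$). He names a block $I$ and $y\in\mathbb F$. The prover announces a value $c$ for $P_y(a|_I)$.
- **Record** (price $1$). He appends the entry $(I,y,c)$ of the latest probe to $\pi$.
- **Bit** (price $1$). He names a variable $a_i$, or a form $f|_I$, where $I$ is a block and $f$ is a form whose value was announced earlier. The prover announces its value.

The announcements form a growing system of linear equations over $\mathbb F_2$ in the unknown $a$. After each move, the first applicable rule below ends the game.

1. If the system is inconsistent, or the announced values of variables falsify a clause of $\varphi$, the verifier wins.
2. If $\pi$ has $p$ entries, the prover wins when $\pi\in S$, and the verifier wins otherwise.
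3. If the whole budget is spent, the prover wins.

Turn the game tree into a monotone formula $\Phi_{\mathcal H}$ with variable set $L$. Choices of the verifier become AND gates and choices of the prover become OR gates. A play ending by rule 1, 2 or 3 becomes the leaf *false*, the variable $\pi$, or the leaf *true*, respectively. The formula does not depend on $S$. A set $S$, viewed as the set of true variables, satisfies it exactly when the prover has a winning strategy.

**Lemma 2.2** *The formula $\Phi_{\mathcal H}$ has at most $Q^W$ leaves and can be constructed in time $N^{O(\log N)}$. If $\varphi$ is satisfiable, then one set of at most $Q^{2p}$ labels satisfies $\Phi_{\mathcal H}$ for every $\mathcal H$.*

**Proof:** At any position, count the pairs of a question and an answer for each kind of move. There are at most $2NQ^\sigma$ pairs for a hash, at most $2NQ^{r+1}$ for a probe, and at most one for a record. At most $W\log Q$ forms are ever announced, so there are at most $2(N+2NW\log Q)$ pairs for a bit move. Hence a kind of move with price $c$ has at most $Q^c/4$ pairs.

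By induction on $w$, a position with remaining budget $w$ has at most $Q^w$ leaves below it, since each of the four kinds contributes at most $(Q^c/4)Q^{w-c}$. A play has at most $W$ moves, and the rules can be checked by Gaussian elimination. This gives the time bound.

Let $a^*$ satisfy $\varphi$. Let $S$ consist of the labels all of whose entries have the form $(I,y,P_y(a^*|_I))$. Then $|S|\le(2NQ)^p\le Q^{2p}$, and the prover wins by answering according to $a^*$. ■

For the rest of this section, suppose that $\varphi$ is unsatisfiable and fix $S\subseteq L$ with $|S|<K$. We describe a strategy for the verifier. It is used only in the analysis, so it may depend on $S$ and need not be efficient.

Let $S_\pi$ be the set of labels in $S$ with prefix $\pi$. When $\pi$ has fewer than $p$ entries, call an entry $e$ *heavy for $\pi$* if $|S_{\pi e}|>|S_\pi|/Q^{r-2}$, and *light* otherwise. For a block $I$ with $|I|\ge2$ define
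$$\Lambda(\pi,I)=\{x\in\mathbb F_2^I:\ (I,y,P_y(x))\text{ is heavy for }\pi\text{ for every }y\in\mathbb F\}.$$
For $|I|=1$ put $\Lambda(\pi,I)=\mathbb F_2^I$. For fixed $\pi,I,y$, at most $Q^{r-2}$ entries $(I,y,c)$ are heavy. Lemma 2.1 therefore gives $|\Lambda(\pi,I)|\le Q^r$.

For a label $l$ and a block $J$ with parent $I$, define
$$\Lambda^*(l,J)=\bigcup_{\pi}\Big(\Lambda(\pi,J)\cup\{x|_J:x\in\Lambda(\pi,I)\}\Big),$$
where $\pi$ ranges over the $p$ proper prefixes of $l$. Then $|\Lambda^*(l,J)|\le2pQ^r\le Q^{r+1}$.

During a play, let $A(I)$ be the set of $x\in\mathbb F_2^I$ that satisfy all announced equations on $I$. This set can only shrink. A block $I$ other than the root is *settled* if $A(I)\cap\Lambda(\pi,I)\ne\emptyset$ for the current $\pi$. The root is never settled. While the game lasts the equations are consistent, so all singleton blocks are settled.

The verifier keeps a weight $\omega(l)$ for every label $l$, initially $1$. We write $\omega(R)$ for the total weight of a set $R$. For a block $J$ other than the root, the current weights define a measure on $\mathbb F_2^J$:
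$$\nu_J(x)=\frac{\omega(\{l\in L:x\in\Lambda^*(l,J)\})}{Q^{r+1}\,\omega(L)} .$$
Its total mass is at most $1$. Put
$$\eta=2Q^{-\beta(1-1/r)},\qquad \theta=Q^{\beta(1-2/r)}.$$
A linear map $H$ *isolates* a measure $\nu$ on $\mathbb F_2^J$ if every fibre $X=\{x\in\mathbb F_2^J:H(x)=c\}$ has a subset $C$ with
$$|C|\le2^r\qquad\text{and}\qquad \nu(X\setminus C)\le\eta. \tag{3}$$

For every block $J$ other than the root, the verifier also keeps a *pool* $C(J)\subseteq\mathbb F_2^J$, initially empty, and the number $h(J)$ of hashes made on $J$. He runs the following recursive algorithm on the root, and stops as soon as the game ends.

**Algorithm $\mathcal S(I)$**

1. **while** $I$ is not settled, let $J_0,J_1$ be its children. **if** $C(J)\cap A(J)=\emptyset$ for a child $J$, do step 2 for this $J$; **else** do step 3.
2. *Renew the pool of $J$.*
   - a. **if** $h(J)$ is a positive multiple of $r$, call $\mathcal S(J)$.
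   - b. Hash $J$ with an available map that isolates the current $\nu_J$. If there is none, **fail**.
   - c. Let $X$ be the fibre named by the answer, and choose $C\subseteq X$ as in (3). **let** $C(J)\leftarrow C$ and $h(J)\leftarrow h(J)+1$.
   - d. Multiply by $\theta$ the weight of every label in $R=\{l\in L:\Lambda^*(l,J)\cap(X\setminus C)\ne\emptyset\}$.
3. *Test a candidate.* Choose $x^{(i)}\in C(J_i)\cap A(J_i)$ for $i=0,1$, and **let** $x\leftarrow x^{(0)}+x^{(1)}$.
   - a. **if** $I$ is the root, ask for the variables of a clause falsified by $x$, and skip b and c.
   - b. **if** $x\in A(I)$, probe $I$ with a $y$ such that $(I,y,P_y(x))$ is light for $\pi$. If the answer is $P_y(x)$, record it.
   - c. **if** now $x\notin A(I)$, take an announced equation $f(a)=c$ on $I$ that $x$ violates, and ask for $f|_{J_0}$ and $f|_{J_1}$.

The call returns when the test in step 1 finds $I$ settled. The clause in step 3.a exists because $\varphi$ is unsatisfiable. The element $y$ in step 3.b exists because $I$ is not settled, so that $x\in A(I)$ implies $x\notin\Lambda(\pi,I)$. All ties are broken by fixed orders. In particular, the algorithm does not look at $\mathcal H_j$ before it needs the $j$th hash.

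**Lemma 2.3** *An execution of step 3 that does not end the game either records a light entry at price $r+3$, or removes $x^{(i)}$ from $A(J_i)$ for some $i$ at price at most $r+4$.*

**Proof:** Step 3.a costs at most $3$. If the game continues, some announced variable differs from its value in $x$. This equation is on $J_0$ or on $J_1$, and it removes the corresponding $x^{(i)}$.

Now let $I$ be another block. If step 3.b records an entry, then $x$ remains in $A(I)$ and step 3.c is skipped. Otherwise $x\notin A(I)$ when step 3.c is reached. By consistency the two answers there sum to $c$, whereas
$$f|_{J_0}(x^{(0)})+f|_{J_1}(x^{(1)})=f(x)\ne c .$$
So one of the answers removes the corresponding $x^{(i)}$. At most one probe and two bit moves were made. ■

Each completed hash has its own block $J$ and its own sets $X$, $C$ and $R$. Call the hash *spent* once $C\cap A(J)=\emptyset$. Call it *confirmed* once every label extending the current $\pi$ belongs to $R$. Both properties persist. By step 1, a block is hashed again only after all its earlier hashes are spent.

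**Lemma 2.4** *When a call $\mathcal S(I)$ returns, all spent hashes on $I$ and on the children of $I$ are confirmed.*

**Proof:** At that moment there is an $x\in A(I)\cap\Lambda(\pi,I)$, and $\pi$ has fewer than $p$ entries. Consider a spent hash on $J$, where $J$ is $I$ or a child of $I$. Every equation on $J$ is also on $I$, so $x|_J\in A(J)$. The equations of the hash are on $J$, so $x|_J\in X$. Since the hash is spent, $x|_J\notin C$. Finally, $x|_J\in\Lambda^*(l,J)$ for every label $l$ extending $\pi$. Hence all these labels belong to $R$. ■

The next lemma is the heart of the proof. Since one weight function serves all blocks, the bound does not lose a factor for the depth of the tree.

**Lemma 2.5** *At every moment, the number $M$ of completed hashes is at most $M^*$.*

**Proof:** Let $M'$ be the number of confirmed hashes. We bound $M'$ from above and from below.

Just before step 2.d, the definition of $\nu_J$ and (3) give
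$$\omega(R)\le Q^{r+1}\omega(L)\,\nu_J(X\setminus C)\le Q^{r+1}\eta\,\omega(L).$$
Since $\theta Q^{r+1}\eta=2Q^{r+1-\beta/r}\le1$, this step at most doubles $\omega(L)$. On the other hand, any label extending the current $\pi$ has weight at least $\theta^{M'}$. Thus $\theta^{M'}\le2^M|L|$. Taking logarithms to base $Q$ and using (1), we get
$$\beta(1-2/r)M'\le M+(r+2)p. \tag{4}$$

Next we count the unconfirmed hashes on a block $J$ with $h(J)\ge1$. There are at most $r$ of them. Indeed, let $u$ be the largest multiple of $r$ that is smaller than $h(J)$. If $u>0$, then a call $\mathcal S(J)$ returned just before hash number $u+1$ on $J$. The first $u$ hashes on $J$ were spent by then, so they are confirmed by Lemma 2.4.

If no call on the parent of $J$ is in progress, then at most one hash on $J$ is unconfirmed. To see this, note that the last hash on $J$ was made in a call on the parent, when all earlier hashes on $J$ were spent. That call has returned, so Lemma 2.4 applies to all those earlier hashes.

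The calls in progress lie on one path of the tree. Hence at most $2d$ blocks have a parent whose call is in progress. Moreover, $\mathcal S(J)$ is called at most once for each positive multiple of $r$ reached by $h(J)$. So at most $1+M/r$ calls have been made, and at most $2+2M/r$ blocks have been hashed. It follows that $M-M'\le2dr+2+2M/r$, and therefore
$$(1-2/r)M\le M'+3dr. \tag{5}$$

Combining (4) and (5), and recalling that $p=dr\beta$, we obtain
$$\beta(1-2/r)^2M\le M+(r+5)p .$$
As $(1-2/r)^2\ge1-4/r$ and $M\le\beta M/r$, this yields
$$\beta M\le\frac{r(r+5)}{r-5}\,p\le(r+14)p,$$
where the last inequality uses $r\ge20$. ■

**Theorem 2.1** *Let $\varphi$ be unsatisfiable and $|S|<K$. If no sequence of answers makes Algorithm $\mathcal S$ fail in step 2.b, then $S$ does not satisfy $\Phi_{\mathcal H}$.*

**Proof:** Consider any moment of a play. Each hash supplies a pool of at most $2^r$ strings, and the sets $A(J)$ only shrink. By Lemmas 2.3 and 2.5, the completed hashes and the completed executions of step 3 have total price at most
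$$(r+3)p+M^*\big(\sigma+1+2^r(r+4)\big)=W-p .$$
The next hash, or the current execution of step 3, costs at most $\max\{\sigma+1,r+4\}<p$. So the verifier can always afford his next move, and rule 3 never applies.

The recursion has bounded depth, every pass through the loop makes a move, and the call on the root never returns. Hence the game ends by rule 1 or rule 2. Under rule 1 the verifier wins. Under rule 2, each of the $p$ entries of $\pi$ was light when it was recorded, so
$$|S_\pi|\le |S|/Q^{(r-2)p}<1 .$$
Thus $\pi\notin S$, and the verifier wins again. ■

## 3 Approximation Hardness for Label Cut

To apply Theorem 2.1 we need hash tables that contain isolating maps. We give a random construction, and an explicit one of larger size.

**Lemma 3.1** *Let $\nu$ be a measure of total mass at most $1$ on $\mathbb F_2^J$.*

*(a) For $B=\beta\log Q$, a uniformly random linear map $H:\mathbb F_2^N\to\mathbb F_2^B$ isolates $\nu$ with probability at least $1/2$.*

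*(b) For some $z$ in the field with $Q^{2\beta}$ elements, the map $H_z(x)=g_x(z)$ isolates $\nu$.*

**Proof:** (a) Let $Z$ be the sum of $\nu(x^{(1)})\cdots\nu(x^{(r)})$ over all affinely independent ordered $r$-tuples in $\mathbb F_2^J$ that lie in a common fibre of $H$. A fixed affinely independent tuple lies in a common fibre with probability $2^{-B(r-1)}$. So
$$\mathbb E Z\le2^{-B(r-1)}=(\eta/2)^r .$$
If $H$ does not isolate $\nu$, then some fibre retains mass greater than $\eta$ after the removal of any set of at most $2^r$ strings. Choose $x^{(1)},\dots,x^{(r)}$ successively in this fibre, each outside the affine span of its predecessors. Each span has at most $2^r$ elements, so $Z>\eta^r$. By Markov's inequality, this happens with probability at most $2^{-r}$.

(b) For $x\ne x'$, the polynomials $g_x$ and $g_{x'}$ agree at fewer than $N$ points. By averaging, some $z$ satisfies
$$\sum_{x\ne x',\ H_z(x)=H_z(x')}\nu(x)\nu(x')\le NQ^{-2\beta},$$
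where the sum is over ordered pairs. In a nonempty fibre $X$, let $C$ consist of one string of largest mass, and put $\mu=\nu(X\setminus C)$. This fibre contributes
$$\sum_{x\in X}\nu(x)\big(\nu(X)-\nu(x)\big)\ge\nu(X)\,\mu\ge\mu^2$$
to the sum. Hence $\mu\le\sqrt N\,Q^{-\beta}\le\eta$. ■

**Lemma 3.2** *A randomized algorithm constructs from $\varphi$, in time $N^{O(\log N)}$, a monotone formula $\Phi$ over $L$ with at most $Q^{(3r+18)p}$ leaves such that:*

*(Completeness) If $\varphi$ is satisfiable, then $\Phi$ is always satisfied by a set of at most $Q^{2p}$ labels.*

*(Soundness) If $\varphi$ is unsatisfiable, then with probability at least $1/2$ no set of fewer than $K$ labels satisfies $\Phi$.*

*A deterministic algorithm achieves both properties, with certainty, using at most $Q^{(5r+62)p}$ leaves.*

**Proof:** All fields used have size polynomial in $N$, so they and the generator $\gamma$ can be found by exhaustive search. Note also that $2+2^r(r+4)\le\beta/r$.

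For the randomized algorithm, take $B=\beta\log Q$, and let each $\mathcal H_j$ consist of $N$ uniformly random linear maps, all independent. This is a table of size $\sigma=\beta+1$. By (2),
$$W\le(r+4)p+(r+14)(1+1/r)p\le(2r+20)p .$$
Let $\Phi$ be the conjunction of the formulas $\Phi_{\mathcal H}$ for $K$ independent tables. Lemma 2.2 gives completeness and the bound $KQ^W\le Q^{(3r+18)p}$ on the number of leaves.

For soundness, fix $S$ with $|S|<K$ and consider one table. Condition on $\mathcal H_1,\dots,\mathcal H_{j-1}$. This determines all partial plays of Algorithm $\mathcal S$ that stop just before the $j$th hash, together with their measures $\nu_J$. None of these plays extends another, so there are at most $Q^W$ of them. By Lemma 3.1(a), each of them fails at this hash with probability at most $2^{-N}$. Summing over $j$ and applying Theorem 2.1, we find
$$\Pr[S\text{ satisfies }\Phi_{\mathcal H}]\le WQ^W2^{-N}\le2^{-N/2},$$
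because $W\log Q=O(\log^2N)$. So $S$ satisfies $\Phi$ with probability at most $2^{-NK/2}$. There are at most $(|L|+1)^K\le2^{NK/4}$ sets $S$ with $|S|<K$, and the union bound proves soundness.

For the deterministic algorithm, let every $\mathcal H_j$ consist of all the maps $H_z$ of Lemma 3.1(b), and put $\Phi=\Phi_{\mathcal H}$. This table has size $\sigma=4\beta$, so
$$W\le(r+4)p+(r+14)(4+1/r)p\le(5r+62)p .$$
Algorithm $\mathcal S$ never fails, whatever $S$ is. Lemma 2.2 and Theorem 2.1 give the claim. ■

We now pass from formulas to graphs by the classical series-parallel construction.

**Lemma 3.3** *For every $\delta>0$ there is a randomized reduction, running in time $N^{O(\log N)}$, that maps $\varphi$ to an integer $K\ge2$ and a Label Cut instance with $m\le K^{3+\delta}$ and $q\le K^{1+\delta}$, such that*
$$\begin{aligned}\varphi\text{ is satisfiable}&\implies\mathrm{OPT}\le K^\delta,\\ \varphi\text{ is unsatisfiable}&\implies\Pr[\mathrm{OPT}\ge K]\ge1/2 .\end{aligned}$$
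*There is also a deterministic reduction with these properties and $m\le K^{5+\delta}$. The graph is simple and series-parallel, and may be taken undirected or directed acyclic.*

**Proof:** Choose $r\ge20$ with $73/(r-2)\le\delta$, and construct $\Phi$ by Lemma 3.2. Eliminate its constant leaves by simplification. If the whole formula becomes *true*, replace it by one variable. If it becomes *false*, replace it by a conjunction of $K$ distinct variables. The size bounds, completeness and soundness are preserved.

Represent a leaf $l$ by a path of two edges, both labeled $l$. Represent an AND gate by the parallel composition of the graphs of its inputs, and an OR gate by their series composition. In the directed case, orient every edge from the source side to the sink side. The resulting graph is simple.

A parallel composition is disconnected exactly when all its parts are, and a series composition exactly when some part is. By induction, $S$ is a label cut if and only if it satisfies $\Phi$.

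The graph has two edges per leaf. So $m\le Q^{(3r+19)p}\le K^{3+\delta}$ in the randomized case, and $m\le Q^{(5r+63)p}\le K^{5+\delta}$ in the deterministic case. Finally, $q\le Q^{(r+2)p}\le K^{1+\delta}$ and $Q^{2p}\le K^\delta$. ■

**Theorem 3.1** *For every constant $\epsilon>0$, Label Cut has no polynomial time $m^{1/3-\epsilon}$-approximation algorithm unless $\mathbf{NP}\subseteq\mathbf{ZPTIME}(n^{O(\log n)})$. This holds for unit weights on simple series-parallel graphs, undirected or directed acyclic.*

**Proof:** We may assume that $\epsilon<1/3$. Apply the randomized reduction of Lemma 3.3 with $\delta=\epsilon/3$, and run the supposed algorithm on its output. If $\varphi$ is satisfiable, the returned solution has size at most
$$K^{(3+\delta)(1/3-\epsilon)+\delta}<K .$$
Reject $\varphi$ when the solution has size at least $K$. This test never rejects a satisfiable formula, and it rejects an unsatisfiable one with probability at least $1/2$. Repetition raises this probability to $1-2^{-N}$.

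If $\varphi$ is not rejected, use the amplified test to fix its variables one at a time, and check the resulting assignment. For satisfiable $\varphi$ this finds a satisfying assignment with probability at least $1-N2^{-N}$. Answer "unsatisfiable" only after a rejection of $\varphi$, answer "satisfiable" only after a successful check, and otherwise start again. This decides 3SAT without error in expected time $N^{O(\log N)}$. ■

Our graphs have at most $m+1$ vertices, and their description has length $O(m\log m)$ once unused labels are dropped. So Theorem 3.1 also holds with $|V|$ or the input length $n$ in place of $m$.

**Theorem 3.2** *For every constant $\epsilon>0$, Label Cut has no polynomial time approximation algorithm with ratio $m^{1/5-\epsilon}$, and none with ratio $q^{1-\epsilon}$, unless $\mathbf{NP}\subseteq\mathbf{DTIME}(n^{O(\log n)})$. This holds for the same classes of instances as in Theorem 3.1.*

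**Proof:** We may assume that $\epsilon<1/5$. Use the deterministic reduction of Lemma 3.3 with $\delta=\epsilon/3$. Both $(5+\delta)(1/5-\epsilon)+\delta$ and $(1+\delta)(1-\epsilon)+\delta$ are smaller than $1$. So either algorithm would return fewer than $K$ labels exactly when $\varphi$ is satisfiable. ■

## 4 Approximation Hardness for Label Path

The gap of Lemma 3.2 is a statement about formulas. It therefore applies to paths as soon as the two kinds of composition are exchanged.

**Theorem 4.1** *Let $\epsilon>0$ be a constant. Label Path has no polynomial time $m^{1/3-\epsilon}$-approximation algorithm unless $\mathbf{NP}\subseteq\mathbf{ZPTIME}(n^{O(\log n)})$. It has no polynomial time approximation algorithm with ratio $m^{1/5-\epsilon}$ or $q^{1-\epsilon}$ unless $\mathbf{NP}\subseteq\mathbf{DTIME}(n^{O(\log n)})$. This holds for unit weights on simple series-parallel graphs, undirected or directed acyclic.*

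**Proof:** In the proof of Lemma 3.3, use series composition for AND gates and parallel composition for OR gates. By induction, the edges with labels in $S$ contain an $s$-$t$ path if and only if $S$ satisfies $\Phi$. The values of $m$, $q$ and $\mathrm{OPT}$ are thus the same as before, and the proofs of Theorems 3.1 and 3.2 apply unchanged. ■

## 5 Conclusions

Unless $\mathbf{NP}\subseteq\mathbf{ZPTIME}(n^{O(\log n)})$, neither Label Cut nor Label Path can be approximated in polynomial time within $m^{1/3-\epsilon}$, even on series-parallel graphs. Two questions are left by this work. The first is to close the gap between the exponent $1/3$ and the exponent $1/2$ of the algorithms in [10, 20]. In our construction the difference comes from the answers to the hashes, which enlarge the graph by a factor of about $K$ but do not appear in the labels. The second is whether the exponent $1/3$ follows from $\mathbf P\ne\mathbf{NP}$ alone. Our reduction takes time $N^{O(\log N)}$ because each of the $\log N$ levels of the recursion may hold $\Theta(\log N)$ bits of unconfirmed hashes.

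## Appendix

### Proof of Lemma 2.1

**Proof:** Put $D=Q/N^2$. Consider the polynomials $\Psi(Y,Z_0,\dots,Z_{r-1})$ over $\mathbb F$ of degree less than $Q/2$ in $Y$ and less than $D$ in each $Z_j$. They form a space of dimension $(Q/2)D^r=Q^r/2$. There are at most $Q^{r-1}<Q^r/2$ points $(y,c)$ with $c\in T_y$. So some nonzero $\Psi$ in this space vanishes at all of them.

Suppose that $P_y(x)\in T_y$ for all $y$. The polynomial
$$\Psi\big(Y,g_x(Y),g_x(\gamma Y),\dots,g_x(\gamma^{r-1}Y)\big) \tag{6}$$
vanishes on $\mathbb F$ and has degree less than $Q/2+rDN\le Q$. Hence it is the zero polynomial.

Let $\alpha$ be a root of $Y^{Q-1}-\gamma$ in an algebraic closure of $\mathbb F$. Then $\alpha^{Q^j}=\gamma^j\alpha$ for all $j\ge0$. Thus $\alpha$ has $Q-1$ conjugates, so its degree over $\mathbb F$ is $Q-1$. Moreover, $g_x(\gamma^j\alpha)=g_x(\alpha)^{Q^j}$. Substituting $Y=\alpha$ in (6) shows that $g_x(\alpha)$ is a root of
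$$\Psi^*(Z)=\Psi\big(\alpha,Z,Z^Q,\dots,Z^{Q^{r-1}}\big).$$

Since $D\le Q$, distinct monomials in $Z_0,\dots,Z_{r-1}$ become distinct powers of $Z$, all with exponent less than $Q^r$. Their coefficients in $\Psi$ are polynomials in $Y$ of degree less than $Q-1$, and no nonzero polynomial of such degree vanishes at $\alpha$. Therefore $\Psi^*$ is nonzero and has fewer than $Q^r$ roots. Finally, $x\mapsto g_x(\alpha)$ is injective because $\deg g_x<N\le Q-1$. The lemma follows. ■
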